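# Nearly Optimal Formulations of Worst-Case Reserve Costs over Confidence Bands

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duan, Jiang, Fang and Liu stated that the worst-case expected cost of an affine reserve policy, over a confidence band built from $n$ samples, equals the value of a linear program whose size does not depend on $n$. We show that this equality fails and determine what small formulations can achieve. Suppose their band is built from independent samples of a Lipschitz density that is positive at zero and has an exponential moment. Then, with probability tending to one, their program has error $\Omega(1/n)$, and exact evaluation needs $\Omega(\sqrt n)$ coefficients. For $K\le\sqrt n$, we give a conic program of size $O(K)$ with error $\tilde O(n^{-5/4}K^{-3/2})$. We also treat optimal recourse on a transport network with a band at each node and unknown dependence. For this model we derive an exact convex formula for arbitrary bands. Under the same sampling assumptions and for $K\le n$, it yields programs of size linear in $K$ with error $\tilde O(K^{-3}+n^{-1/2}K^{-3/2})$. When size is measured in bits, both rates are optimal up to logarithmic factors, the term $K^{-3}$ in the worst case over densities.**

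***Index Terms*—Confidence bands, distributionally robust optimization, formulation size, network recourse, unit commitment.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal B,\mathcal L,A$ | Nodes, arcs and incidence matrix (inflow minus outflow). |
| $\sigma\in\{+,-\}$ | Upward or downward direction; $\pm1$ when used as a factor. |
| $C^+,C^-$ | Prices of load shedding and wind curtailment. |
| $\xi^{(k)}$ | The $k$th smallest of $n$ forecasting errors. |
| $Q,W$ | Recourse cost and its worst-case expectation. |
| $(x)_+$, $\ell$ | $\max\{x,0\}$ and $\ln n$. |
| $c,C$ | Positive constants independent of $n$ and of formulation size. |
| $\tilde O(\cdot)$ | A bound up to a fixed power of $\ell$. |
| w.h.p. | With probability tending to one as $n\to\infty$. |

## I. INTRODUCTION

Unit commitment (UC) schedules generation and reserve before forecasting errors are known. Distributionally robust optimization prices a schedule by its largest expected cost over the distributions that the data do not rule out. More data give a smaller ambiguity set, but usually a larger optimization model.

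Confidence bands for the cumulative distribution function (CDF) are natural ambiguity sets [1]–[3]. Duan *et al.* [1] used them in UC with an affine response to the total forecasting error. Their main result, Lemma 4 of [1], identifies the worst-case cost with a linear program (LP) of constant size. For one random variable, exact quantile formulas are given by Utkin and Destercke [4] and Aigner *et al.* [5], but these have order $n$ terms. Cho and Yang [6] obtain exact sample-size independence for Wasserstein balls when an affine policy makes the cost affine. For arbitrary scalar data, a sum of hinge functions can be summarized by $K$ numbers with error of order $K^{-2}$, which is essentially optimal [7].

Several random variables with prescribed marginals have been studied since Meilijson and Nádas [8], including in network problems [9], [10]. Supermodular costs remain tractable under various kinds of marginal information [11], [12]. Zhou *et al.* [13] treat marginal CDF bands for monotone objectives, where one edge of each band is always worst. Reserve costs are not monotone, since shortage and surplus are both expensive.

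This paper makes three contributions.

1) *Generality:* Theorem 1 evaluates the worst-case cost exactly for optimal recourse on any transport network with a band at each node. The cost in [1] is a one-node case.

2) *Accuracy:* Theorem 2 gives safe formulations of prescribed size. Under the sampling model of Assumption 1, two second-order cones evaluate the cost in [1] within $\tilde O(n^{-5/4})$, whereas the LP of [1] has error $\Omega(1/n)$. For networks, the error is $\tilde O(K^{-3}+n^{-1/2}K^{-3/2})$ instead of order $K^{-2}$.

3) *Optimality:* Under the same assumption, Theorem 3 matches both rates up to logarithms, with size measured in bits and with the term $K^{-3}$ taken in the worst case over densities. It also excludes exact constant-size formulations, even with conic constraints, binary variables and arbitrary real coefficients.

Section II describes the ambiguity set, and Section III states the results. Section IV examines the LP of [1]. Section V discusses limitations. The longer proofs are in the appendices.

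## II. AMBIGUITY SET AND ITS ENVELOPES

Let $\xi^{(1)}<\dots<\xi^{(n)}$ be samples in the interior of an interval $[\xi^{(0)},\xi^{(n+1)}]$ of length $D$. Let $\underline p_k\le\overline p_k$ be nondecreasing sequences, both equal to $0$ at $k=0$ and to $1$ at $k=n+1$. As in [1], the band is

$$\mathcal P=\left\{\mathbb P\text{ on }[\xi^{(0)},\xi^{(n+1)}]:\ \underline p_k\le\mathbb P[\xi\le\xi^{(k)}]\le\overline p_k,\ 1\le k\le n\right\}.\tag{1}$$

For $1\le k\le n+1$, put $q^+(u)=\xi^{(k)}$ on $(\underline p_{k-1},\underline p_k]$ and $q^-(u)=\xi^{(k-1)}$ on $(\overline p_{k-1},\overline p_k]$. Let $U$ be uniform on $(0,1]$, and let $F^\sigma$ be the CDF of $q^\sigma(U)$. The two *stop-loss functions* of the band are

$$L^\sigma(t)=\int_0^1(\sigma q^\sigma(u)-t)_+\,du.\tag{2}$$

They are convex, nonincreasing and piecewise linear.

*Lemma 1:* The quantile function of every $\mathbb P\in\mathcal P$ lies between $q^-$ and $q^+$, so $\mathbb E_{\mathbb P}(\sigma\xi-t)_+\le L^\sigma(t)$. Conversely, if $q^-(U)\le X\le q^+(U)$ and $0<\epsilon\le1$, then the law of $X_\epsilon=(1-\epsilon)X+\epsilon q^+(U)$ belongs to $\mathcal P$.

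*Proof:* By (1), the $u$-quantile is at most $\xi^{(k)}$ when $u\le\underline p_k$, and exceeds $\xi^{(k)}$ when $u>\overline p_k$. This proves the first claim. Since $\underline p_k\le\overline p_k$, we have $q^-<q^+$, and hence $q^-(U)<X_\epsilon\le q^+(U)$. Therefore
$$\{U\le\underline p_k\}\subseteq\{X_\epsilon\le\xi^{(k)}\}\subseteq\{U\le\overline p_k\}.\qquad\blacksquare$$

The probabilistic results use the following model.

*Assumption 1:* The samples are independent, with CDF $F$ and a density $\rho$ that is Lipschitz on $\mathbb R$. Moreover, $\rho(0)>0$ and $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$. The levels $\underline p_k,\overline p_k$ are the $\tilde\alpha/2$ and $1-\tilde\alpha/2$ quantiles of $\mathrm{Beta}(k,n+1-k)$, for a deterministic $\tilde\alpha\in[1/n,1/2]$. Finally, $D\le2(\xi^{(n)}-\xi^{(1)})$.

For large $n$, this includes the support estimate and the Goldman–Kaplan band [14] used in [1]. Normal, Laplace and hyperbolic errors all qualify.

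## III. DISTRIBUTIONALLY ROBUST RESERVE COSTS

### A. Recourse Model

Let $0=\pi_0^\sigma\le\pi_1^\sigma\le\dots\le\pi_J^\sigma=C^\sigma$ be the prices in direction $\sigma$. Node $i$ holds reserve $r_{ij}^\sigma\ge0$ at price $\pi_j^\sigma$ for $j<J$. Shedding and curtailment are unlimited. The schedule leaves transfer margins $\kappa\ge0$ on the arcs. For a vector $\xi$ of nodal errors, the optimal recourse cost is

$$\begin{aligned}Q(\xi)=\min_{v\ge0,\ 0\le\phi\le\kappa}\ &\sum_{\sigma,i,j}\pi_j^\sigma v_{ij}^\sigma\\ \text{s.t. }&\sum_j(v_{ij}^+-v_{ij}^-)+(A\phi)_i=\xi_i,\qquad v_{ij}^\sigma\le r_{ij}^\sigma\quad(j<J).\end{aligned}\tag{3}$$

This transport model covers zonal systems and DC flows on radial networks. Each node has its own band $\mathcal P_i$ and functions $L_i^\sigma$. Define

$$W=\sup\{\mathbb E_{\mathbb P}Q:\ \text{the $i$th marginal of $\mathbb P$ lies in $\mathcal P_i$ for all }i\}.$$

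For one node and $J=2$, write $g^\sigma=\pi_1^\sigma$. Then

$$Q=Q^++Q^-,\qquad Q^\sigma(\xi)=g^\sigma(\sigma\xi)_++(C^\sigma-g^\sigma)(\sigma\xi-r^\sigma)_+.\tag{4}$$

This is the cost in [1, (28)–(30)]. There the thresholds $r^\pm$ are fixed by the data, and the prices $g^\pm$ are linear in the participation factors.

### B. Evaluation of Worst-Case Costs

Put $\delta_j^\sigma=\pi_j^\sigma-\pi_{j-1}^\sigma$ and $R_{ij}^\sigma=\sum_{k<j}r_{ik}^\sigma$.

*Theorem 1:* For every network (3) and all bands of the form (1),

$$\begin{aligned}W=\min_{\lambda,\tau,\phi}\ &\sum_i\lambda_i+\sum_{\sigma,i,j}\delta_j^\sigma L_i^\sigma\!\left(R_{ij}^\sigma+\sigma(A\phi_j^\sigma)_i+\tau_{ij}^\sigma\right)\\ \text{s.t. }&0\le\phi_j^\sigma\le\kappa,\qquad\tau_{ij}^\sigma\ge0,\qquad\sum_j\delta_j^\sigma\tau_{ij}^\sigma\le\lambda_i.\end{aligned}\tag{5}$$

*Proof:* See Appendix A. ■

The program has one deterministic flow for each price and direction. Its use of stop-loss functions follows the fixed-marginal theory [8], [9]. The variables $\lambda$ and $\tau$ prevent the same probability mass from being charged as both shortage and surplus.

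*Remark 1:* For fixed prices, (5) is jointly convex in its variables and $(r,\kappa)$. For fixed $(r,\kappa)$, use $\delta\phi$ and $\delta\tau$ as variables. Each nonlinear term becomes a perspective $\delta L(t/\delta)$, so the program is jointly convex in these variables and the prices. Either form can be inserted into a UC model, as an exact LP with $O(J(n|\mathcal B|+|\mathcal L|))$ nonzero coefficients.

For the cost (4), only a short part of each stop-loss function matters. Suppose $\xi^{(m)}\le0<\xi^{(m+1)}$ with $1\le m<n$, and set
$$\theta_0=\underline p_m,\qquad\theta_1=\overline p_{m+1},\qquad w=\theta_1-\theta_0.$$
Call $(\theta_0,\theta_1]$ the *window*. Let $T^\sigma$ be the maximum of $\sigma q^\sigma$ on the window, or zero if the window is empty. Put $e^\sigma(u)=g^\sigma(\sigma q^\sigma(u))_+$.

*Lemma 2:* For the cost (4) with $g^\sigma>0$ and $r^\sigma\ge T^\sigma$,

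$$W=\sum_\sigma(C^\sigma-g^\sigma)L^\sigma(r^\sigma)+V(g^+,g^-),\tag{6}$$

$$V(g^+,g^-)=\int_0^1\max\{e^+,e^-\}\,du=\min_{\lambda\ge0}\Big\{\lambda+\sum_\sigma g^\sigma L^\sigma(\lambda/g^\sigma)\Big\}.\tag{7}$$

Some minimizer satisfies $\lambda\le g^\sigma T^\sigma$ for both signs. If $e^+(u)=e^-(u)$ for some $u$, this common value is a minimizer.

*Proof:* Lemma 1 and convexity give the known formula $W=\int_0^1\max\{Q(q^-),Q(q^+)\}\,du$ [4]. Outside the window, $q^-$ and $q^+$ lie on the same side of zero. Inside it, $-r^-\le q^-\le0<q^+\le r^+$. In both cases the integrand equals $Q^+(q^+)+Q^-(q^-)-\min\{e^+,e^-\}$. Hence

$$W=\sum_\sigma\int_0^1Q^\sigma(q^\sigma)\,du-\int_0^1\min\{e^+,e^-\}\,du,\tag{8}$$

which is (6) with $V$ given by the integral in (7).

Next, $\max\{e^+,e^-\}\le\lambda+\sum_\sigma(e^\sigma-\lambda)_+$, with equality when $\lambda$ lies between $e^+$ and $e^-$. Since $e^+$ is nondecreasing and $e^-$ is nonincreasing, $\lambda=\max_u\min\{e^+(u),e^-(u)\}$ lies between them at every $u$. Integration proves (7) and the last claim. The bound on $\lambda$ holds because $\min\{e^+,e^-\}$ vanishes outside the window. ■

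### C. Formulations of Prescribed Size

We replace each stop-loss function by the convex hull of a few quadratic arcs, using the standard perspective construction [15]. The arcs need not join continuously.

*Lemma 3:* Let $L$ be convex on an interval $I$ that is divided into cells $[t_k-h_k,t_k+h_k]$. Suppose $\gamma_{k2}\ge0$ and
$$0\le\gamma_{k0}+\gamma_{k1}x+\gamma_{k2}x^2-L(t_k+h_kx)\le\varepsilon\qquad(|x|\le1).$$
For $\delta>0$ and $t\in\delta I$, define

$$\begin{aligned}\hat L(t;\delta)=\min\ &\sum_k(\gamma_{k0}\omega_k+\gamma_{k1}x_k+\gamma_{k2}\zeta_k)\\ \text{s.t. }&\sum_k\omega_k=\delta,\qquad\sum_k(t_k\omega_k+h_kx_k)=t,\\ &|x_k|\le\omega_k,\qquad x_k^2\le\zeta_k\omega_k,\qquad\zeta_k\ge0.\end{aligned}\tag{9}$$

Then $0\le\hat L(t;\delta)-\delta L(t/\delta)\le\delta\varepsilon$.

*Proof:* Every feasible objective value is at least $\sum_{\omega_k>0}\omega_kL(t_k+h_kx_k/\omega_k)$. By Jensen's inequality this is at least $\delta L(t/\delta)$. For the upper bound, put all the weight on a cell containing $t/\delta$. ■

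Program (9) is a second-order cone program (SOCP). We call a formulation *safe with error $\varepsilon$* if its value lies in $[W,W+\varepsilon]$ for every decision. A UC schedule optimized with it is then within $\varepsilon$ of optimal. Its *size* is the number of its nonzero coefficients.

*Theorem 2:* The following safe formulations can be constructed from the data.

(a) For any bands and any $K\ge1$, the network model has an LP of size $O(J(K|\mathcal B|+|\mathcal L|))$ with error $(C^++C^-)\sum_iD_i/(4K^2)$.

(b) Fix a network, and let Assumption 1 hold at each node. W.h.p., for every $1\le K\le n$, there is an SOCP of the size in (a) with error
$$(C^++C^-)\,|\mathcal B|\ \tilde O\big(K^{-3}+n^{-1/2}K^{-3/2}\big).$$

(c) Consider (4) with decisions $g^\pm>0$ and given thresholds $r^\sigma\ge T^\sigma$. Under Assumption 1, w.h.p., for every $1\le K\le\sqrt n$, there is an SOCP of size $O(K)$, with $2K$ cones, whose error is
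$$(g^++g^-)\ \tilde O\big(n^{-5/4}K^{-3/2}\big).$$
There is also an exact LP of size $\tilde O(\sqrt n)$.

Parts (a) and (b) allow either choice of decisions in Remark 1. In (b) and (c), each SOCP can be replaced by an LP that is larger by a factor $O(\ell)$, and each data-dependent coefficient can be rounded to $O(\ell)$ bits. Neither change affects safety or the stated error bounds.

*Proof:* See Appendix C. ■

Part (a) combines Theorem 1 with classical chord interpolation. Parts (b) and (c) gain accuracy from the randomness of the sample.

### D. Lower Bounds

The lower bounds already hold for the cost (4) with one decision $z\in[a,b]$, where $0<a<b$ are fixed. We use two problems.

*Problem A (the setting of [1]):* Let $z=g^+$ with $b<C^+$, and normalize $g^-=1<C^-$. The thresholds are $r^+=q^+(1-\beta_2)$ and $r^-=-q^-(\beta_1)$, where $0<\beta_1<F(0)<1-\beta_2<1$ are fixed. Put $N=\sqrt n$.

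*Problem B (reserve sizing):* Let $z=r^+$, with $0<g^\sigma<C^\sigma$ and $r^->0$ fixed. Assume $\rho>0$ on $[a,b]$. Put $N=n$.

The error of a function $f$ is $\sup_{z\in[a,b]}|f(z)-W(z)|$. It need not be safe. A *polynomial formulation* is a function
$$f(z)=\inf\{y_1:\ (z,y)\text{ satisfies finitely many polynomial inequalities}\}.$$
This covers linear, second-order cone and semidefinite constraints, as well as binary variables. A *$B$-bit scheme* is any collection of at most $2^B$ Borel functions fixed before sampling. The member used may depend on the whole sample.

*Theorem 3:* Under Assumption 1, statements (a)–(c) hold for both problems.

(a) W.h.p., every exact polynomial formulation has at least $cN$ algebraically independent coefficients.

(b) Let $\ell\le B\le N/\ell^3$, and fix a $B$-bit scheme. W.h.p., all its members have error at least
$$c\,n^{-2}(N/B)^{3/2}.\tag{10}$$
This is $cn^{-5/4}B^{-3/2}$ in Problem A and $cn^{-1/2}B^{-3/2}$ in Problem B.

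(c) Consider all polynomial formulations with at most $K\ge2$ variables and $K$ inequalities of degree at most two, with arbitrary real coefficients. W.h.p., they all obey (10) with $B=K^{O(1)}\ell$, provided this is at most $N/\ell^3$.

(d) In Problem B, let $\ell\le B\le n^{1/3}/\ell^2$, and fix a $B$-bit scheme. There is a density under which, w.h.p., all its members have error at least $cB^{-3}$. This density may depend on $n$ and on the scheme. It equals $\rho$ outside $[a,b]$, and its Lipschitz constant exceeds that of $\rho$ by at most one.

*Proof:* See Appendix D. ■

*Remark 2:* For these two problems, Theorem 2 gives schemes with $O(K\ell)$ bits. Its rates are therefore optimal up to logarithms. In Problem B with $B>n^{1/3}/\ell^2$, part (b) suffices because $B^{-3}\le\ell^3n^{-1/2}B^{-3/2}$. By part (c), real coefficients cannot improve the exponent $5/4$ at constant or polylogarithmic size.

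## IV. CASE STUDIES

Both studies are analytical. Write $W_{\rm LP}$ for the value of the constant-size program [1, (32)].

### A. Ten Samples

Take the samples $\pm1,\pm3,\pm5,\pm7,\pm9$ and the support $[-10,10]$. Use the Kolmogorov–Smirnov levels
$$\underline p_k=(k-4)_+/10,\qquad\overline p_k=\min\{k+3,10\}/10\qquad(1\le k\le10).$$
Let $g^\pm=1$ and $r^\pm=10$, so that $Q(\xi)=|\xi|$ on the support. The function $\max\{|q^-|,|q^+|\}$ equals $9$ on $(0.4,0.6]$ and $10$ elsewhere. Thus $W=9.8$.

In [1, (32)–(36)], we have $m=5$, $s^{dn}=2.6$, $s^{up}=7.6$ and $m^{dn}=m^{up}=0$. Zero multipliers are feasible. They are also optimal, because $\tfrac12\in[\underline p_k,\overline p_k]$ for $4\le k\le7$ and the constraint for $k=4$ reads $\sum_k(\overline\lambda^k-\underline\lambda^k)\ge0$. Hence $W_{\rm LP}=10.2$, which exceeds the largest possible cost.

The gap arises in Step 2 of the proof in [1], which fixes all but a few dual variables by examining partial derivatives. That objective is nonsmooth, and raising a run of adjacent variables together can reduce it.

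### B. Large Samples

The discrepancy persists for the band used in [1].

*Proposition 1:* Let Assumption 1 hold, with the thresholds of Problem A and fixed prices $0<g^\sigma\le C^\sigma$. Then, w.h.p.,
$$W_{\rm LP}-W\ge(1-o(1))\frac{g^+g^-w^2}{2\rho(0)(g^++g^-)}\ge\frac cn.$$

*Proof:* See Appendix E. ■

The LP of [1] therefore errs on the safe side. Table I compares it with the new formulations.

**TABLE I. The cost of [1] under Assumption 1**

| Formulation | Size | Error, w.h.p. |
|---|---|---|
| LP of [1] | $O(1)$ | $\Omega(n^{-1})$ |
| Theorem 2(c), two cones | $O(1)$ | $\tilde O(n^{-5/4})$ |
| Theorem 2(c), linear version | $O(K\ell)$ | $\tilde O(n^{-5/4}K^{-3/2})$ |
| Smallest exact formulation | Between $c\sqrt n$ and $\tilde O(\sqrt n)$ | $0$ |

## V. CONCLUSION AND DISCUSSION

Worst-case reserve costs over confidence bands reduce exactly to two stop-loss functions per node, even with optimal recourse on a transport network. Under Assumption 1, exact evaluation cannot have size independent of the sample. Theorems 2 and 3 determine, up to logarithms, the accuracy available with a given number of bits.

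Theorem 1 does not include the loop constraints of meshed DC networks or ramping within the recourse stage. It also allows arbitrary dependence between nodes, which can be conservative. These restrictions do not affect the results for [1], whose cost is scalar and whose line limits are imposed separately. The lower bounds concern bits and coefficients rather than the number of inequalities alone, and they do not address the dependence on network size. For approximate formulations with unrestricted real coefficients, the optimal power of $K$ remains open.

## APPENDIX A
## PROOF OF THEOREM 1

Let $W'$ be the value of (5), and let $t_{ij}^\sigma$ be the argument of $L_i^\sigma$ there. Define
$$H(x)=\max_{0\le\phi\le\kappa}x^\top A\phi=\sum_{l\in\mathcal L}\kappa_l\big(x_{\mathrm{head}(l)}-x_{\mathrm{tail}(l)}\big)_+.$$

*Step 1: $W\le W'$.* By LP duality, $Q(\xi)$ is the maximum over $\mu\in[-C^-,C^+]^{\mathcal B}$ of

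$$\mu^\top\xi-\sum_{\sigma,i}\sum_{k<J}r_{ik}^\sigma(\sigma\mu_i-\pi_k^\sigma)_+-H(\mu).\tag{11}$$

Set $x_{ij}^\sigma=\min\{(\sigma\mu_i-\pi_{j-1}^\sigma)_+,\delta_j^\sigma\}$. Then
$$\mu_i=\sum_{\sigma,j}\sigma x_{ij}^\sigma,\qquad(\sigma\mu_i-\pi_k^\sigma)_+=\sum_{j>k}x_{ij}^\sigma.$$
Each $\sigma x_{ij}^\sigma$ is a nondecreasing function of $\mu_i$, the same function at every node. Along any arc, the differences of these functions therefore have a common sign. Thus $H(\mu)=\sum_{\sigma,j}H(\sigma x_j^\sigma)$, and (11) equals
$$\sum_{\sigma,j}\Big[\sum_ix_{ij}^\sigma(\sigma\xi_i-R_{ij}^\sigma)-H(\sigma x_j^\sigma)\Big].$$
For any feasible point of (5), this is at most $\sum_{\sigma,i,j}x_{ij}^\sigma(\sigma\xi_i-t_{ij}^\sigma+\tau_{ij}^\sigma)$. At each node, $x_{ij}^\sigma$ is nonzero for at most one sign, so $\sum_{\sigma,j}x_{ij}^\sigma\tau_{ij}^\sigma\le\lambda_i$. It follows that
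$$Q(\xi)\le\sum_i\lambda_i+\sum_{\sigma,i,j}\delta_j^\sigma(\sigma\xi_i-t_{ij}^\sigma)_+.$$
Take expectations and apply Lemma 1.

*Step 2: The dual of (5).* From now on, omit the terms with $\delta_j^\sigma=0$. The functions
$$G_i^+(y)=\int_{1-y}^1q_i^+\,du,\qquad G_i^-(y)=-\int_0^yq_i^-\,du$$
are concave, and $L_i^\sigma(t)=\max_{0\le y\le1}\{G_i^\sigma(y)-ty\}$. Substitute this into (5). The result is concave in $y$ on a compact cube and affine in the other variables, so the minimax theorem applies.

Minimization over $(\lambda,\tau)$ contributes zero if $\max_jy_{ij}^++\max_jy_{ij}^-\le1$ for every $i$, and $-\infty$ otherwise. Minimization over the flows produces $H$. Hence, for some $y$ satisfying these inequalities,

$$W'=\sum_{\sigma,j}\delta_j^\sigma\Big[\sum_i\big(G_i^\sigma(y_{ij}^\sigma)-R_{ij}^\sigma y_{ij}^\sigma\big)-H(\sigma y_j^\sigma)\Big].\tag{12}$$

The minimum in (5) is attained because it is an LP with finite value.

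*Step 3: $W\ge W'$.* Choose $\vartheta_i$ with $y_{ij}^-\le\vartheta_i\le1-y_{ij}^+$ for all $j$. Using one uniform variable $U$ for all nodes, let $X_i=q_i^-(U)$ if $U\le\vartheta_i$, and $X_i=q_i^+(U)$ otherwise. Let $\chi_{ij}^+$ and $\chi_{ij}^-$ be the indicators of $\{U>1-y_{ij}^+\}$ and $\{U\le y_{ij}^-\}$.

An optimal solution of (3) at $X$ satisfies
$$\sigma X_i-R_{ij}^\sigma-\sigma(A\phi)_i\le\sum_{k\ge j}v_{ik}^\sigma.$$
Multiply by $\delta_j^\sigma\chi_{ij}^\sigma$ and sum. Since $\sum_{j\le k}\delta_j^\sigma=\pi_k^\sigma$, we obtain
$$Q(X)\ge\sum_{\sigma,j}\delta_j^\sigma\Big[\sum_i\chi_{ij}^\sigma(\sigma X_i-R_{ij}^\sigma)-H(\sigma\chi_j^\sigma)\Big].$$
The choice of $\vartheta_i$ gives $\mathbb E[\chi_{ij}^\sigma\sigma X_i]=G_i^\sigma(y_{ij}^\sigma)$. For fixed $(\sigma,j)$, the indicated events are nested, so $\mathbb EH(\sigma\chi_j^\sigma)=H(\sigma y_j^\sigma)$. By (12), $\mathbb EQ(X)\ge W'$.

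Finally, perturb each coordinate as in Lemma 1 and let $\epsilon\to0$. Continuity of $Q$ gives $W\ge W'$. ■

## APPENDIX B
## SAMPLING ESTIMATES

Put $U_k=F(\xi^{(k)})$ for $1\le k\le n$, with $U_0=0$ and $U_{n+1}=1$.

*Lemma 4:* Under Assumption 1 and for large $n$, both $x_k=\underline p_k$ and $x_k=\overline p_k$ satisfy

$$\Big|x_k-x_j-\frac{k-j}{n+1}\Big|\le\frac{C\ell\sqrt{k-j}}n\qquad(0\le j<k\le n+1).\tag{13}$$

There is an event $\mathcal E$, holding w.h.p., on which $(U_k)$ satisfies (13), $D\le C\ell$, and

$$|F^\sigma(t+h)-F^\sigma(t)-F(t+h)+F(t)|\le\eta(h):=C\ell^2\big(\sqrt{h/n}+1/n\big),\tag{14}$$

$$c/\sqrt n\le w\le C\ell/\sqrt n,\tag{15}$$

$$q^+(u)=\frac{u-\theta_0}{\rho(0)}+o(w),\qquad-q^-(u)=\frac{\theta_1-u}{\rho(0)}+o(w).\tag{16}$$

Here (14) holds for all $t$ and all $h\ge0$, and (16) holds uniformly on the window. All estimates depend on $\rho$ only through $\rho(0)$ and bounds on its Lipschitz constant and exponential moment.

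*Proof Step 1: The levels.* The difference $U_k-U_j$ has the law of $U_{k-j}$, and $\mathbb P[U_k\le y]=\mathbb P[\mathrm{Bin}(n,y)\ge k]$ for $1\le k\le n$. Bernstein's inequality and a union bound give (13) for $(U_k)$ with probability at least $1-n^{-3}$.

Let $b_k$ be the quantile function of $U_k$, and let $\Delta$ be the right side of (13). For $\alpha\in\{\tilde\alpha/2,1-\tilde\alpha/2\}$, the preceding bound implies
$$b_k(\alpha-n^{-3})-\Delta\le b_j(\alpha)+\frac{k-j}{n+1}\le b_k(\alpha+n^{-3})+\Delta.$$
A unimodal density on $[0,1]$ is at least $\min\{u,1-u\}$ at its $u$-quantile, as one sees by integrating on the side away from the mode. Thus $b_k$ is $4n$-Lipschitz on $[1/(4n),1-1/(4n)]$. This also holds for the constant functions $b_0$ and $b_{n+1}$. Removing the shifts $n^{-3}$ costs at most $4n^{-2}$, which proves (13) for the levels.

*Step 2: The envelopes.* The exponential moment gives $D\le C\ell$ w.h.p. Let $\mathcal E$ be the event on which this holds and $(U_k)$ satisfies (13).

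If exactly $k$ samples are at most $t$, then $F(t)$, $F^+(t)$ and $F^-(t)$ lie between the terms $k$ and $k+1$ of $U$, $\underline p$ and $\overline p$, respectively. Suppose $(t,t+h]$ contains $\nu$ samples. By (13), the increment of each of the three functions is
$$\frac{\nu}{n+1}+O\big(\ell\sqrt{\nu+1}/n\big).$$
A Lipschitz density is bounded, so the increment of $F$ is at most $Ch$. Hence $\nu+1\le C(nh+\ell^2)$, and (14) follows.

*Step 3: The window.* On $\mathcal E$, we have $m/n=F(0)+o(1)$, and $0<F(0)<1$. The upper bound in (15) follows from (13) with $j=0$. By Stirling's formula, the $\mathrm{Beta}(m,n+1-m)$ density is at most $C\sqrt n$. The interval $[\underline p_m,\overline p_m]$ carries at least half of its mass, which gives the lower bound.

By (14) and (15), uniformly for $|t|\le2w/\rho(0)$,
$$F^\sigma(t)=F^\sigma(0)+\rho(0)t+o(w).$$
Since $F^+(0)=\theta_0$ and $F^-(0)=\theta_1$, inversion gives (16). ■

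In particular, $T^\sigma=O(w)$ and $\theta_0,\theta_1=F(0)+o(1)$ on $\mathcal E$. Thus, for large $n$, Lemma 2 applies on $\mathcal E$ to Problems A and B.

## APPENDIX C
## PROOF OF THEOREM 2

*Step 1: Substitution.* If a compact interval $I$ contains $\sigma[\xi^{(0)},\xi^{(n+1)}]$, then
$$L^\sigma(t)=\min_{t'\in I}\{L^\sigma(t')+(t'-t)_+\}.$$
Indeed, $L^\sigma$ is nonincreasing and $1$-Lipschitz, has slope $-1$ to the left of $I$, and vanishes to its right.

In the scaled form of (5) from Remark 1, replace each perspective by $\min_{t'}\{\hat L(t';\delta)+(t'-t)_+\}$. A term with $\delta=0$ has $t\ge0$ and contributes zero. If the accuracy in Lemma 3 is $\varepsilon_i$ at node $i$, the resulting program is safe with error $(C^++C^-)\sum_i\varepsilon_i$, because $\sum_j\delta_j^\sigma=C^\sigma$. With $O(K)$ cells per function, and with $R_{ij}^\sigma$ defined recursively in $j$, it has the size stated in (a).

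*Step 2: Part (a).* Divide $\sigma[\xi^{(0)},\xi^{(n+1)}]$ into $K$ equal parts. Add the points where the slope of $L^\sigma$ passes a multiple of $1/K$. There are at most $2K$ cells. Each has length at most $D/K$, and the slope varies by at most $1/K$ in its interior. The chord on each cell therefore has error at most $D/(4K^2)$. Since $\gamma_{k2}=0$, the cones can be deleted.

*Step 3: Part (b).* Work on $\mathcal E$, and use $K$ equal cells of half-width $h$. Put
$$\hat\rho_k=\frac{F^+(t_k+h)-F^+(t_k-h)}{2h}\ge0.$$
By (14) and the Lipschitz property, on cell $k$,
$$|F^+(t)-F^+(t_k)-\hat\rho_k(t-t_k)|\le C(\eta(h)+h^2).$$
Since $(L^+)'=F^+-1$ almost everywhere, the convex quadratic
$$L^+(t_k)+(F^+(t_k)-1)(t-t_k)+\tfrac12\hat\rho_k(t-t_k)^2$$
is within $Ch(\eta(h)+h^2)$ of $L^+$ on that cell. Raise it by the least constant that makes it dominate $L^+$ there. This constant is computable from the data. The same construction applies to $L^-$, whose derivative is $-F^-(-t)$ almost everywhere. Lemma 3 now holds with

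$$\varepsilon\le Ch^3+C\ell^2\big(h^{3/2}n^{-1/2}+h/n\big).\tag{17}$$

Taking $h=D/(2K)=O(\ell/K)$ and using $K\le n$ proves (b).

*Step 4: Part (c).* By Lemma 2, it suffices to approximate $L^\sigma$ on $[0,T^\sigma]$. Replace $V$ in (6) by
$$\min_\lambda\{\lambda+\hat L^+(\lambda;g^+)+\hat L^-(\lambda;g^-)\}.$$
This is safe with error $(g^++g^-)\varepsilon$. Now $h=O(\ell/(K\sqrt n))$, so (17) gives $\varepsilon=\tilde O(n^{-5/4}K^{-3/2})$ for $K\le\sqrt n$.

By (13) and (15), the pair $(q^-,q^+)$ takes $\tilde O(\sqrt n)$ values on the window. The integral in (7) is therefore the maximum of $\tilde O(\sqrt n)$ linear functions of $(g^+,g^-)$. This gives the exact LP.

*Step 5: Linearization and rounding.* We use the folding idea of [16], [17]. Replace a cone $x^2\le\zeta\omega$ by $x_0=x$ and
$$2|x_{j-1}|-\omega\le x_j\le\omega\quad(1\le j\le d),\qquad\zeta=4^{-d}\omega+\sum_{j=1}^d4^{-j}(2x_j+\omega).$$
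If $\omega=0$, all these variables vanish. Otherwise, scale to $\omega=1$. Then $x_{j-1}^2\le(x_j^2+2x_j+1)/4$, so iteration gives $x^2\le\zeta$. The choice $x_j=2|x_{j-1}|-1$ gives $\zeta\le x^2+4^{-d}$. Thus $d=O(\ell)$ adds at most $n^{-3}$ to $\varepsilon$.

For rounding, enlarge the intervals slightly so that $t_k$ and $h$ are multiples of $n^{-3}$. Round $\gamma_{k1}$ and $\gamma_{k2}$ to this grid, keeping $\gamma_{k2}\ge0$. Then compute $\gamma_{k0}$ and round it upward. In (6), also round $L^\sigma(r^\sigma)$ upward. These changes preserve safety and add $O(n^{-3})$ to each approximated stop-loss value. All the rounded numbers have magnitude $O(\ell)$, so each takes $O(\ell)$ bits. ■

## APPENDIX D
## PROOF OF THEOREM 3

Part (a) adapts the transcendence-degree argument of [18]. Part (b) uses the link between small-ball probabilities and quantization [19]; the exponent $3/2$ is the one suggested by integrated Brownian motion [20]. Parts (c) and (d) use the counting methods of [21] and [22], respectively.

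*Step 1: Samples that are visible in $W$.* We choose a set $\mathcal I$ of consecutive indices that depends on the sample only through $m$. On $\mathcal E$, it will lie in $\{m+1,\dots,n\}$ and have at least $cN$ elements.

In Problem B, take the indices for which $k/(n+1)$ lies in the middle third of $[F(a),F(b)]$. By (13), $a<\xi^{(k)}<b$ for these indices. By (6),

$$W(z)=\text{constant}+(C^+-g^+)L^+(z).\tag{18}$$

In Problem A, fix $1/(1+b)<x_1<x_2<1/(1+a)$, and take
$$\mathcal I=\{k:\ \theta_0+x_1w\le\underline p_k\le\theta_0+x_2w\}.$$
Equations (13) and (15) give $|\mathcal I|\ge c\sqrt n$. The beta quantiles increase strictly with $k$, so $q^+(\underline p_k)=\xi^{(k)}$. By (16),
$$z_k:=-q^-(\underline p_k)/\xi^{(k)}\in(a,b)\qquad(k\in\mathcal I).$$
For every $z$, the choice $\lambda=z\xi^{(k)}$ is feasible in (7). For $z=z_k$ it is optimal, by the last claim of Lemma 2. Therefore

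$$L^+(\xi^{(k)})=\max_{a\le z\le b}\frac{V(z,1)-z\xi^{(k)}-L^-(z\xi^{(k)})}{z}\qquad(k\in\mathcal I).\tag{19}$$

*Step 2: Part (a).* In Problem B, (18) has a kink at each $\xi^{(k)}$ with $k\in\mathcal I$. In Problem A, the integral in (7) has a kink at each $z_k$.

Almost surely, the samples are algebraically independent over $\mathbb Q$. The ratios $z_k$ have distinct positive samples as denominators, and their numerators involve only negative samples. Hence, in either problem, $W$ has $|\mathcal I|$ algebraically independent kinks.

By the Tarski–Seidenberg theorem, the finite set of kinks of an exact formulation is semialgebraic over the field generated by its coefficients. Every kink is thus algebraic over that field. Its transcendence degree is at least $|\mathcal I|$, which proves (a).

*Step 3: Decoding an approximation.* Put $M=\lceil20B\rceil$ and $s=\lfloor c_0N/M\rfloor$. Choose $c_0$ small enough that $\mathcal I$ contains $M$ blocks $\{k,\dots,k+3s\}$ sharing only endpoints. Note that $s\ge c\ell^3$. To each block associate

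$$\begin{aligned}Y&=L^+(\xi^{(k)})-L^+(\xi^{(k+3s)})\\ &=\sum_{j=k+1}^{k+3s}(\underline p_j-\underline p_{j-1})(\xi^{(j)}-\xi^{(k)})+(1-\underline p_{k+3s})(\xi^{(k+3s)}-\xi^{(k)}).\end{aligned}\tag{20}$$

A *decoder* consists of a member $f$ of the scheme and three multiples of $n^{-3}$ in $[-n,n]$. These three numbers are guesses for $L^+(r^+)$, $L^-(r^-)$ and $\xi^{(0)}$. For large $n$, there are at most $2^B(3n^4)^3\le2^M$ decoders.

Each decoder gives an estimate $\hat Y$ for every block. In Problem B, substitute $f$ for $W$ in (18) and take a difference. In Problem A, substitute $f$ and the guesses into (6) and (19). For $t\ge0$, the value $L^-(t)$ depends only on the nonpositive samples and on $\xi^{(0)}$, and it is $1$-Lipschitz in $\xi^{(0)}$.

Consequently, $\hat Y$ depends only on the decoder, the nonpositive samples and the two endpoint samples of the block. If $\mathcal E$ holds and some member has error at most $\varepsilon$, where $\varepsilon\ge n^{-3}$, then some decoder satisfies

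$$|\hat Y-Y|\le C\varepsilon\quad\text{in all $M$ blocks}.\tag{21}$$

*Step 4: Part (b).* Condition on a value of $m$ compatible with $\mathcal E$ and on the nonpositive samples. The spacings into which $U_{m+1},\dots,U_n$ divide $[F(0),1]$ are distributed as normalized independent exponentials. In each block put
$$S_1=U_{k+s}-U_k,\qquad S_3=U_{k+3s}-U_{k+2s},\qquad Z=\frac{S_1}{S_1+S_3}.$$
Condition further on each sum $S_1+S_3$, on the relative spacings within each first and last third, and on all other spacings. Call the resulting information $\mathcal G$. By beta–gamma independence, given $\mathcal G$, the $M$ variables $Z$ are independent with law $\mathrm{Beta}(s,s)$. Their densities are at most $C\sqrt s$.

The information $\mathcal G$ determines all block endpoints, and hence all estimates $\hat Y$. It also determines whether $S_1+S_3\ge s/n$ in every block. By (13), this condition holds on $\mathcal E$, so we may restrict attention to it.

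Given $\mathcal G$, each $Y$ is a function of its own $Z$ alone. Increasing $Z$ by $\Delta$ lowers no $U_j$, and it raises each $U_j$ in the middle third by $(S_1+S_3)\Delta$. Since $\rho$ is bounded, (20) increases by at least
$$c(\underline p_{k+2s}-\underline p_{k+s})(S_1+S_3)\Delta\ge c\,s^2n^{-2}\Delta,$$
where we used (13) again. It follows that
$$\mathbb P\big[|\hat Y-Y|\le C\varepsilon\mid\mathcal G\big]\le C'\varepsilon n^2s^{-3/2}.$$
Take $\varepsilon=c_1n^{-2}s^{3/2}$, with $c_1$ so small that this probability is at most $1/4$. A given decoder then satisfies (21) with conditional probability at most $4^{-M}$.

By a union bound, the probability that some member has error at most $\varepsilon$ is at most $\mathbb P(\mathcal E^c)+2^{-M}=o(1)$. Since $s\ge cN/B$, this proves (b).

*Step 5: Part (c).* The formulations in question have $O(K^3)$ coefficients. We use two standard bounds [23].

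- A formula with $K$ existential variables, $O(K)$ polynomials of degree at most three and $O(K^3)$ free variables has a quantifier-free equivalent involving $2^{K^{O(1)}}$ polynomials of degree $2^{O(K)}$.
- A family of $S$ polynomials of degree at most $d$ in $\nu$ variables realizes at most $(CSd)^\nu$ sign vectors.

Apply the first bound to the statement $f(z)<v$, treating the coefficients, $z$ and $v$ as free variables. Let $(z,v)$ run over a grid of mesh $n^{-4}$ in $[a,b]\times[-n,n]$. By the second bound, at most $2^{K^{O(1)}\ell}$ truth tables occur as the coefficients vary.

Each table determines a step function by rounding. On $\mathcal E$, both $W$ and its Lipschitz constant are $O(\ell)$. If $f$ has error $\varepsilon\le1$, its step function therefore has error at most $\varepsilon+n^{-3}$. Apply (b) to these step functions. The term $n^{-3}$ is negligible compared with (10).

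*Step 6: Part (d).* Divide $[a,b]$ into $2\lceil B\rceil$ cells $[a_j,a_j+h]$. Fix a $1$-Lipschitz function $\psi$ on $[0,1]$ such that
$$\psi(0)=\psi(1)=\int_0^1\psi\,dx=0,\qquad c_\psi:=\int_0^1\psi(x)\min\{x,1-x\}\,dx>0.$$
For a sign vector $(\sigma_j)$, add $\sigma_jh\psi((t-a_j)/h)$ to $\rho$ on cell $j$. For large $n$, this gives a density with the stated properties. Lemma 4 holds uniformly over these densities.

On $\mathcal E$, equation (14) gives
$$\begin{aligned}L^+(a_j)-2L^+(a_j+h/2)+L^+(a_j+h)&=\int_0^{h/2}\big[F^+(a_j+h/2+x)-F^+(a_j+x)\big]\,dx\\ &=y_j+c_\psi\sigma_jh^3+O(h\eta(h)),\end{aligned}$$
where $y_j$ depends only on the unperturbed density. The restriction $B\le n^{1/3}/\ell^2$ gives $h\eta(h)=o(h^3)$.

To each member $f$ of the scheme, assign the signs of
$$\frac{f(a_j)-2f(a_j+h/2)+f(a_j+h)}{C^+-g^+}-y_j.$$
By (18), on $\mathcal E$ these signs equal $(\sigma_j)$ whenever $f$ has error below $ch^3$. There are at least $2^{2B}$ sign vectors and at most $2^B$ members. Choose a vector assigned to no member. Under its density, every member has error at least $cB^{-3}$ on $\mathcal E$. ■

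## APPENDIX E
## PROOF OF PROPOSITION 1

Work on $\mathcal E$, and put $d^-=Q(\xi^{(m-2)})$ and $d^+=Q(\xi^{(m+3)})$. By (13), adjacent levels differ by $O(\ell/n)=o(w)$. Hence $\underline p_{m+3}\le\overline p_{m-2}$, and (16) gives $d^\pm=o(w)$.

Summation by parts in [1, (33)–(36)] shows that the constant term of that LP is
$$\int_0^{\overline p_{m-2}}(Q(q^-)-d^-)\,du+d^++\int_{\underline p_{m+3}}^1(Q(q^+)-d^+)\,du.$$
Choose $\nu\in[\underline p_{m+3},\overline p_{m-2}]$. The variable part of the objective is at least $\nu\sum_k(\overline\lambda^k-\underline\lambda^k)$. By the constraint for $k=m-1$, this is at least $\nu(d^--d^+)$. Therefore
$$W_{\rm LP}\ge\int_0^{\overline p_{m-2}}Q(q^-)\,du+\int_{\underline p_{m+3}}^1Q(q^+)\,du-d^-(\overline p_{m-2}-\nu)-d^+(\nu-\underline p_{m+3}).$$
We have $Q(q^-)\le d^-$ on $(\overline p_{m-2},\theta_1]$ and $Q(q^+)\le d^+$ on $(\theta_0,\underline p_{m+3}]$. Extending the two integrals over these intervals gives
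$$W_{\rm LP}\ge\sum_\sigma\int_0^1Q^\sigma(q^\sigma)\,du-w\max\{d^+,d^-\}.$$
By (8) and (16),
$$W_{\rm LP}-W\ge\frac1{\rho(0)}\int_0^w\min\{g^+x,\ g^-(w-x)\}\,dx-o(w^2).$$
The integral equals $g^+g^-w^2/(2(g^++g^-))$, and (15) completes the proof. ■
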